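\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Yall}{\mathcal{Y}_{\mathrm{all}}}
\newcommand{\Yfix}{\mathcal{Y}_{\mathrm{fix}}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\iu}{\mathbf{i}}
\newcommand{\Update}{\textsc{Update}}
\newcommand{\Sample}{\textsc{Sample}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}

\title{An Exponential Separation Between Quantum and Classical Data Structures
for Linear Systems with Fast Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

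\begin{document}

\maketitle

\begin{abstract}
Gr\o nlund and Larsen proved that quantum algorithms sample from the solution of a sparse, well-conditioned linear system exponentially faster than quantum-inspired classical algorithms. Their lower bound fixes the way the classical algorithm sees the matrix, namely through entry queries and $\ell_2$ samples. It leaves open whether a better classical data structure, maintained at the same cost, would remove the speedup.

We prove that it would not. Consider a $3$-sparse $n \times n$ matrix of condition number $O(\ln n)$ whose entries are updated one at a time, and the task of drawing independent samples from the current solution, up to a small constant error. A quantum algorithm needs $O(1)$ classical memory accesses per update and $O(\ln n)$ quantum reads per sample. We show that every classical cell probe data structure with cells of $\poly(\ln n)$ bits, $n \poly(\ln n)$ preprocessing probes and update time $o(\ln n/\ln\ln n)$ needs $n^{1-o(1)}$ probes per sample. The bound is unconditional and allows adaptivity, randomization and amortization. If the addresses probed by an update do not depend on the signs of previously stored entries, it extends to worst case update time $n^{o(1)}$ and arbitrary preprocessing.
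\end{abstract}

\section{Introduction}
The algorithm of Harrow, Hassidim and Lloyd~\cite{HHL} samples from the solution of a sparse $n \times n$ linear system in time polynomial in $\ln n$ and the condition number. No algorithm that fast can read its input, so the matrix must already be stored in a data structure. Any claim of a quantum speedup thus depends on what a classical algorithm could do with a data structure of similar cost.

The recommender systems algorithm of Kerenidis and Prakash~\cite{KP} shows how much this matters. It relies on a data structure that is cheap to maintain as the entries of a matrix arrive. Tang~\cite{Tang} noticed that this structure also lets a classical algorithm draw $\ell_2$ samples from the matrix, and she used these to remove the exponential speedup. Algorithms with entry queries and $\ell_2$ samples are now called \emph{quantum-inspired classical} (QIC) algorithms. Gr\o nlund and Larsen~\cite{GL} then proved that sparse linear systems resist this approach. For every constant $k$ and a small enough constant precision, QIC algorithms need $\Omega(n^{1-1/k})$ queries on $3$-sparse matrices of condition number $O(\ln n)$.

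That result rules out one interface to the matrix. A classical competitor could also maintain sketches, a preconditioner, a partial factorization or parts of the solution itself. A query lower bound says nothing about these. Indeed, the hard instances in~\cite{GL} are trivial for an algorithm that may look at the matrix once and write down $O(n)$ words. This leaves the possibility that linear systems could be dequantized by changing the data structure.

\paragraph{Our Contribution.} We extend the separation from QIC algorithms to \emph{all} classical data structures with near-linear preprocessing and fast updates. The quantum algorithm has constant update time. We allow the classical data structure any update time $o(\ln n/\ln \ln n)$, and prove that drawing independent samples then costs $n^{1-o(1)}$ probes each. For a restricted class of data structures, which contains that of Kerenidis and Prakash, we allow update time $n^{o(1)}$.

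\subsection{Data Structures for Linear Systems}
We now define the model and the problem, state our lower bounds and compare them to earlier work. We use Yao's cell probe model~\cite{Yao}, in which computation is free and only memory accesses are counted.

\begin{definition}[Cell Probe Data Structure]
The memory has $2^w$ cells of $w \geq \log_2 n$ bits. A \emph{probe} reads a cell and may overwrite it. The preprocessing algorithm knows the entire initial input. Each later operation knows its own arguments and its position in the sequence of operations, and learns everything else by adaptively chosen probes. All algorithms have free access to a common random string. The data structure has \emph{amortized costs} $t_p,t_u,t_q \geq 1$ if preprocessing followed by any fixed sequence of $k_u$ updates and $k_q$ queries makes at most $n t_p + k_u t_u + k_q t_q$ probes in expectation.
\end{definition}

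\begin{definition}[Admissible Matrix]
A symmetric matrix $M \in \R^{n \times n}$ is \emph{admissible} if its entries lie in $\{0,\pm 1/\sqrt{2},\pm 1\}$, every row has at most three non-zeros, and its condition number $\kappa$ is at most $3000 \ln n$.
\end{definition}

The following is the dynamic version of the problem in~\cite{GL}, with the same right hand side $e_1$ as in their lower bound. We write $\|x\|$ for the $\ell_2$ norm.

\begin{problem}[Dynamic Linear Systems]
\label{prob:dyn}
Preprocess an admissible matrix $M$ and support the following operations, under the promise that $M$ stays admissible.
\begin{itemize}
\item $\Update(i,j,a)$: set $M_{i,j}$ and $M_{j,i}$ to $a$.
\item $\Sample()$: return an index $i$ with probability $x_i^2/\|x\|^2$, where $x = M^{-1}e_1$.
\end{itemize}
A data structure has \emph{precision} $\eps$ if the following holds for every initial matrix, every fixed sequence of operations and every \Sample{} in it. Conditioned on the earlier answers, the distribution of its answer is within total variation distance $\eps$ of the required one, in expectation over the earlier answers.
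\end{problem}

The conditioning says that each call gives a fresh sample, as it does for a quantum or QIC algorithm. Our proofs use this. Note that a data structure is allowed to precompute samples and hand them out one by one. Note also that sampling from a vector $\tilde{x}$ with $\|\tilde{x}-x\| \leq \eps\|x\|$, as in~\cite{GL}, gives precision $\eps$. Indeed, for the unit vectors $a = x/\|x\|$ and $\tilde{a} = \tilde{x}/\|\tilde{x}\|$, Cauchy-Schwarz bounds the total variation distance by $\|a-\tilde{a}\|\|a+\tilde{a}\|/2$. This is the sine of the angle between $x$ and $\tilde{x}$, which is at most $\eps$.

\paragraph{Quantum Benchmark.}
Store the non-zeros of each row in $O(1)$ cells at a fixed address. Then $t_p,t_u = O(1)$, and both preprocessing and updates are classical. Suppose, as in~\cite{KP}, that \Sample{} may read this classical memory in superposition. Then $O(1)$ reads give a block-encoding of $M/3$~\cite{GSLW}. The solver of Costa et al.~\cite{Costa} uses the block-encoding $O(\kappa \ln(1/\eps))$ times to prepare a state within $\eps$ of $x/\|x\|$. It leaves the memory unchanged, so repeated runs are independent. For constant $\eps$ we get
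\begin{align}
\label{eq:quantum}
t_p = O(1), \qquad t_u = O(1), \qquad t_q = O(\ln n).
\end{align}

\paragraph{Classical Benchmark.}
With the same memory layout, a classical \Sample{} can read all of $M$, which gives $t_p,t_u=O(1)$ and $t_q = O(n)$. At the other extreme, preprocessing and every update can solve the system and write down $\lceil n/\eps \rceil$ evenly spaced quantiles of the required distribution. Returning a random quantile gives $t_u = O(n)$ and $t_q = O(1)$. Some bound on the update time is therefore necessary for a separation.

QIC algorithms are a special case of the model. The rows of an admissible matrix have squared norms in $[1/2,3]$, so rejection sampling draws a row proportionally to its squared norm in $O(1)$ expected probes. A counter maintains the Frobenius norm, and every other QIC query reads a single row. Thus a QIC algorithm making $T$ queries is a data structure with $t_p,t_u = O(1)$ and $t_q = O(T)$.

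\paragraph{Our Results.}
Our main theorem makes no assumption on what is stored or how it is accessed.

\begin{theorem}
\label{thm:main}
There is a constant $c \geq 1$ such that for all $n \geq c$, every classical cell probe data structure for Dynamic Linear Systems with precision $10^{-3}$ and amortized costs $t_p,t_u,t_q$ satisfies
\[
t_q \geq \frac{n}{(w\, t_p\, t_u)^{c\, t_u}}.
\]
\end{theorem}

Let $w$ and $t_p$ be $\poly(\ln n)$. With constant update time, as in~\eqref{eq:quantum}, we get $t_q \geq n/\poly(\ln n)$. With $t_u = o(\ln n/\ln \ln n)$ we get $t_q \geq n^{1-o(1)}$. In this whole range, no data structure is substantially better than reading the matrix for every sample.

Our second theorem allows much slower updates, but restricts how they choose their probes.

\begin{definition}[Sign-Oblivious Updates]
A data structure has \emph{sign-oblivious updates} if, before the first \Sample, the set of cells probed by an update is determined by the random string, the arguments of that update, and the initial matrix and earlier updates with all values replaced by their absolute values.
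\end{definition}

Examples are the trees of Kerenidis and Prakash, which have $t_u = \Theta(\ln n)$, linear sketches, and search trees or hash tables keyed by positions. The values written and the \Sample{} algorithm are unrestricted.

\begin{theorem}
\label{thm:obl}
Consider a classical cell probe data structure for Dynamic Linear Systems with precision $10^{-3}$, sign-oblivious updates and arbitrary preprocessing cost. If every update makes at most $t_u \geq 1$ probes and every \Sample{} makes at most $t_q \geq 1$ probes in expectation, then $t_u^2\, t_q = \Omega(n/w^6)$.
\end{theorem}

For $w = \poly(\ln n)$, such a data structure has $\max\{t_u,t_q\} \geq n^{1/3-o(1)}$, and $t_u = n^{o(1)}$ forces $t_q \geq n^{1-o(1)}$.

We do not rule out an unrestricted data structure with $t_u$ and $t_q$ both $\poly(\ln n)$. Doing so would be a breakthrough in the cell probe model. One quantile query implements \Sample, so it would give a super-polylogarithmic lower bound for an explicit dynamic problem with polynomially many possible operations. The highest known bounds for such problems are roughly $\ln^2 n$~\cite{Larsen,Ko}.

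\paragraph{Previous Hardness of Solving Linear Systems.}
The closest work is that of Gr\o nlund and Larsen~\cite{GL}, and like them we use a version of the circuit-to-matrix reduction in~\cite{HHL}. Theorem~\ref{thm:main} implies a QIC lower bound of $n/\poly(\ln n)$. We do not count this as new, since it also follows by combining that reduction with the linear query lower bound for Fourier sampling by Aaronson and Chen~\cite{AC} and Montanaro~\cite{Montanaro}. Montanaro and Shao~\cite{MSfun} prove exponential separations for functions of sparse matrices, and Chakrabarti et al.~\cite{quartic} recently proved a tight quartic separation from QIC algorithms for dense systems. All these bounds are for a fixed oracle.

Communication and streaming lower bounds do allow arbitrary encodings of the input. Montanaro~\cite{Montanaro} shows that Fourier sampling the product of two sign vectors of length $N$, held by two players, takes $\Omega(N)$ bits of communication. Montanaro and Shao~\cite{MScomm} give communication separations for linear regression. In these models the parts of the input are encoded separately, whereas an update to a data structure may read old data and store any function of the old and the new. The streaming separations of Zhao et al.~\cite{Zhao} concern classical algorithms with small memory, whereas our data structures can store the entire input. We are not aware of an earlier cell probe lower bound for sampling from the solution of a linear system.

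\paragraph{Previous Lower Bounds for Data Structures.}
P\u{a}tra\c{s}cu and Thorup~\cite{PT} discovered that slightly too fast updates can force query time $n^{1-o(1)}$. Their thresholds are $t_u = o(\ln n/\ln\ln n)$ for incremental connectivity and $t_u = o(\ln n)$ for fully dynamic connectivity. We borrow their idea of treating many updates followed by a few queries as one long query. We also use cell sampling~\cite{PTW,Larsen}, and we account for the two sides of a protocol separately, as in asymmetric communication complexity~\cite{MNSW}. Lower bounds under non-adaptivity assumptions appear in~\cite{BL,RR}, and the quantum cell probe model was studied by Sen and Venkatesh~\cite{SV}.

Our main technical contribution is Lemma~\ref{lem:main} below, an asymmetric counterpart of Montanaro's bound in which one player has a sparse vector and many samples are required. One step of its proof, Lemma~\ref{lem:gauss}, adapts the entropy argument that Chakrabarti and Regev~\cite{CR} used for the Gap-Hamming problem.

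\section{Separation}
\label{sec:sep}
Both theorems are proved by reduction from a problem that we call \emph{sparse Fourier sampling}. Let $N = 2^\ell$ and index the coordinates of $\R^N$ by $V = \F_2^\ell$. Let $\chi_s(i) = (-1)^{s \cdot i}$ and let $H$ be the orthogonal Hadamard matrix, $H_{s,i} = \chi_s(i)/\sqrt{N}$. For a power of two $b$ with $\ell \leq b \leq \sqrt{N}$, define
\[
m = N/b, \qquad R = b\ell^2.
\]
Split the bits of an index so that $V = J \times K$ with $|J|=m$ and $|K|=b$. Let $\Yall$ be the set of all $(2b)^m$ unit vectors of the form
\begin{align}
\label{eq:y}
y = \frac{1}{\sqrt{m}} \sum_{j \in J} \sigma_j e_{(j,k_j)}, \qquad \sigma_j \in \{-1,1\}, \quad k_j \in K,
\end{align}
and let $\Yfix$ consist of the $2^m$ such vectors in which every $k_j$ is $0$.

The input is a sign vector $z \in \{-1,1\}^N$ and a vector $y$ as in~\eqref{eq:y}. The goal is to produce $R$ independent samples from the distribution
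\[
p_{z,y}(s) = (H D_z H y)_s^2, \qquad s \in V,
\]
where $D_z$ is the diagonal matrix with diagonal $z$. For tuples $s,s' \in V^R$, let $\dist(s,s')$ be the fraction of positions in which they differ. A random tuple $s^\star \in V^R$ is \emph{ideal} if, given $(z,y)$, its entries are independent samples from $p_{z,y}$. A random tuple $s$, jointly distributed with $(z,y)$, is \emph{$\gamma$-accurate} if it can be coupled with an ideal tuple so that $\E \dist(s,s^\star) \leq \gamma$.

We write $\MI$ for mutual information and $\KL$ for Kullback-Leibler divergence, both with natural logarithms. The next lemma says that a classical solution must reveal a constant fraction of one of the two inputs. It is proved in Section~\ref{sec:hard}.

\begin{lemma}
\label{lem:main}
Let $\delta = 10^{-6}$, let $N$ be sufficiently large, let $\ell \leq b \leq \sqrt{N}$ and let $\cY$ be $\Yall$ or $\Yfix$. Let $z \in \{-1,1\}^N$ and $y \in \cY$ be uniform and independent. Suppose that a random variable $\tau$ determines a $0.01$-accurate tuple, and that $z$ and $y$ are independent conditioned on $\tau$. Then
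\[
\MI(z;\tau) > \delta N \qquad \textrm{or} \qquad \MI(y;\tau) > \delta \ln|\cY|.
\]
\end{lemma}

\subsection{Reduction from Sparse Fourier Sampling}
\label{sec:reduct}
Given $n$, let $\ell$ be the largest integer with $2000\,\ell\, 2^\ell \leq n$ and let $L = 1000\ell$. Then $n = \Theta(N\ell)$ and $\ell \leq w$. For $y$ as in~\eqref{eq:y}, define the $N \times N$ matrix $E_y = \sum_{j} \sigma_j e_{(j,k_j)} e_{(j,0)}^T$. Let $U_1,\dots,U_{L-1}$ be the following $N \times N$ matrices, in order:
\begin{enumerate}
\item one Hadamard gate for each of the $\log_2 m$ bits of $J$;
\item the matrix $E_y$;
\item $\ell$ one-bit Hadamard gates with product $H$, then $D_z$, then the same $\ell$ gates again;
\item identity matrices for the remaining steps.
\end{enumerate}
The first two items map $e_0$ to $y$, and the third maps $y$ to $HD_zHy$. Let $W$ be the $L \times L$ block matrix, with blocks numbered from $0$, that has $U_t$ in position $(t,t-1)$ and zeros elsewhere. Define
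\[
A = I - W, \qquad M = \begin{pmatrix} 0 & A & 0 \\ A^T & 0 & 0 \\ 0 & 0 & I \end{pmatrix},
\]
where the last block pads the dimension from $2LN$ to $n$.

The matrix $M$ is admissible, and it stays so if any subset of the entries of $E_y$ is replaced by zeros. Indeed, each $U_t$ has at most two non-zeros per row and column, and has norm at most $1$. Hence $\|A\| \leq 2$ and $\|A^{-1}\| = \|\sum_{t<L} W^t\| \leq L$, so $\kappa \leq 2L \leq 3000\ln n$.

When all entries of $E_y$ are present, the solution is $x = (0,A^{-1}e_1,0)$, and block $t$ of $A^{-1}e_1$ is the unit vector $U_t \cdots U_1 e_0$. We call the blocks with $t \geq 3\ell+2$ \emph{output blocks}. Each of them equals $HD_zHy$. A sample from $x$ therefore falls in an output block with probability $1-(3\ell+2)/L \geq 0.996$, and in that case its position within the block has distribution $p_{z,y}$.

\paragraph{Rounds.}
The initial matrix is $M$ with $E_y$ replaced by $0$. It depends on $z$ but not on $y$. A \emph{round} with vector $y$ consists of $m$ updates that insert the entries of $E_y$ in order of $j$, then $R$ calls to \Sample, and then $m$ updates that delete the entries again. From the answers $i_1,\dots,i_R$ we form the \emph{decoded tuple} $s \in V^R$. If $i_r$ lies in an output block, then $s_r$ is its position in the block, and otherwise $s_r=0$.

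\begin{observation}
\label{obs:acc}
Run a data structure with precision $10^{-3}$ on a sequence of rounds chosen independently of its random string. Then the decoded tuple of each round is $0.005$-accurate for $z$ and the vector $y$ of that round.
\end{observation}
\begin{proof}
Fix $z$ and the vectors of all rounds, and let $\mu$ be the required distribution in the round considered. By convexity, the distribution of $i_r$ given $i_1,\dots,i_{r-1}$ is within $10^{-3}$ of $\mu$ in expectation. Draw $i_r^\star$ from a maximal coupling of these two distributions, using only $i_1,\dots,i_r$ and fresh randomness. Given all earlier pairs $(i_{r'},i^\star_{r'})$, the index $i^\star_r$ has distribution $\mu$. So the $i_r^\star$ are independent samples from $\mu$, and $i_r \neq i_r^\star$ with probability at most $0.001$. If $i^\star_r$ lies in an output block, let $s^\star_r$ be its position. Otherwise let $s_r^\star$ be a fresh sample from $p_{z,y}$. Then $s^\star$ is ideal, and $s_r \neq s_r^\star$ with probability at most $0.001+0.004$.
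\end{proof}

\subsection{Arbitrary Data Structures}
We now prove Theorem~\ref{thm:main}. Let $b$ be the smallest power of two with
\[
b \geq (w\, t_p\, t_u)^{c_1 t_u},
\]
where $c_1$ is a sufficiently large constant. The constants hidden by $O(\cdot)$ below do not depend on $c_1$. If $b > N^{1/3}$, then the theorem follows from $t_q \geq 1$ for $c$ large enough. We thus have $\ell \leq w \leq b \leq N^{1/3}$. Assume for contradiction that $t_q \leq m/R$.

Draw $z$ uniformly and run $F = \lceil n t_p/m \rceil$ rounds with independent uniform vectors from $\Yall$. The expected total number of probes is at most
\[
n t_p + F(2m t_u + R t_q) \leq 4Fm t_u \leq 8 n t_p t_u.
\]
Fix a round that makes at most $4mt_u$ probes in expectation, and call its vector $y$. Let $\omega$ consist of the random string and the vectors of the other rounds. Then $z$, $y$ and $\omega$ are independent. Call the execution \emph{good} if it makes at most $8000\, n t_p t_u$ probes before this round and at most $4000\, m t_u$ probes during it. By Markov's inequality, it is good with probability at least $0.998$.

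\paragraph{Simulating the Round.}
We use the static dictionary of Fredman, Koml\'os and Szemer\'edi~\cite{FKS}. It stores any $k$ keys of $w$ bits, each with a $w$-bit value, in $O(k)$ cells, and a lookup takes $O(1)$ probes in the worst case. Store in it the address and current contents of every cell probed before the round. If there are more than $8000\, n t_p t_u$ such cells, store the empty set instead. After padding, this gives a \emph{table} with a fixed number $S$ of cells, $n \leq S = O(n t_p t_u)$, which is a function of $(z,\omega)$.

A \emph{simulator} that knows $(y,\omega)$ can now run the round using read-only access to the table. It remembers its own writes, and it looks up a cell in the table when it first needs it. Cells that are absent from the table are blank. The simulator outputs the decoded tuple, except that it stops and outputs $(0,\dots,0)$ if the round exceeds $4000\, m t_u$ probes. By adding dummy reads, we make it read exactly $T = O(m t_u)$ distinct table cells on every input. Call its output $s$. On good executions $s$ is the true decoded tuple, so $s$ is $0.01$-accurate by Observation~\ref{obs:acc}.

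\paragraph{Sampling Cells.}
Let $\Delta = \lfloor \delta N/(2w) \rfloor$. Since $T = O(N t_u/b)$, we have $T \leq \Delta/2$ for $c_1$ large enough. Let $Z$ be a uniformly random set of $\Delta$ table addresses among those sets that contain the $T$ addresses read by the simulator. Let $C$ be the contents of the table at $Z$, and define
\[
\tau = (\omega, Z, C, s).
\]
Fix $\omega$. Given $(z,y)$, a triple $(Z,C,s)$ has probability $1/\binom{S-T}{\Delta-T}$ if the following two conditions hold, and probability $0$ otherwise.
\begin{enumerate}
\item The table built from $z$ has contents $C$ at $Z$.
\item The simulator on input $y$, with its reads answered from $C$, never reads outside $Z$ and outputs $s$.
\end{enumerate}
The first condition does not involve $y$ and the second does not involve $z$. Hence $z$ and $y$ are independent conditioned on $\tau$.

It remains to bound the information in $\tau$. The entropy of $Z$ is at most $\ln\binom{S}{\Delta}$, and given $(z,y,\omega)$ it is exactly $\ln \binom{S-T}{\Delta-T}$. Since $S/\Delta = O(w^2 t_p t_u)$, the quantity $\Gamma = \MI(z,y;Z \mid \omega)$ satisfies
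\[
\Gamma \leq \sum_{i=0}^{T-1} \ln \frac{S-i}{\Delta-i} \leq T \ln\frac{2S}{\Delta} = O\big(m t_u \ln(w t_p t_u)\big) = O\left(\frac{m \ln b}{c_1}\right).
\]
The tuple $s$ has $R\ell = b \ell^3 \leq m$ bits. So for $c_1$ large enough,
\[
\Gamma + R\ell \leq \delta m \ln(2b) = \delta \ln|\Yall| \leq \delta N/2.
\]
As $C$ has $\Delta w \leq \delta N/2$ bits, we get $\MI(z;\tau) \leq \Gamma + \Delta w + R\ell \leq \delta N$. For $y$ we do not have to pay for $C$, because $C$ is a function of $(z,\omega,Z)$ and $y$ is independent of $(z,\omega)$:
\[
\MI(y;\tau) \leq \MI(y;z,\omega,Z) + R\ell = \MI(y;Z \mid z,\omega) + R\ell \leq \Gamma + R\ell \leq \delta \ln|\Yall|.
\]
This contradicts Lemma~\ref{lem:main}. We conclude that $t_q > m/R = N/(b\ell)^2$. Since $N = \Omega(n/w)$, $\ell \leq w$ and $b \leq 2(w t_p t_u)^{c_1t_u}$, Theorem~\ref{thm:main} follows.

\paragraph{Motivating the Construction.}
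The proof charges only $O(\ln(w t_p t_u))$ bits of information about $y$ to each probe, although a probe returns $w$ bits. The contents of the cells are charged to $z$ instead. This is why $z$ must be much longer than $y$, and why a bound on total communication such as~\cite{Montanaro} would not suffice.

Even so, every update is charged $t_u \ln(w t_p t_u)$ bits, which is more than the one bit in a sign. Our updates therefore also choose a \emph{position}, which is worth $\ln b$. For a single sample the positions need not be revealed. The holder of $y$ could narrow its support down to a $b^{-\alpha}$ fraction of the coordinates at a cost of $\alpha m\ln b$, for any small $\alpha>0$. An entry of $HD_zHy$ then depends on only $N b^{-\alpha}$ Fourier coefficients of $z$, and the holder of $z$ can afford to send these. However, different entries depend on different shifts of this set of coefficients. The shifts belonging to $R > b$ independent samples cover all coefficients about evenly, which defeats this strategy. Lemma~\ref{lem:spread} turns this intuition into a statement about all strategies.

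\section{Reduction for Sign-Oblivious Updates}
We next prove Theorem~\ref{thm:obl}. Let $b$ be the smallest power of two with $b \geq 4t_u w/\delta$, so that $b \geq \ell$. If $b > \sqrt{N}$, then $t_u^2 = \Omega(N/w^2)$ and we are done. Otherwise, assume for contradiction that $t_q \leq \delta m/(4000Rw)$.

Draw $z$ uniformly and run one round with a uniform $y \in \Yfix$. Let $\omega$ be the random string. The positions and absolute values of all entries and updates are now the same for all $(z,y)$. Given $\omega$, each of the $m$ insertions thus has at most two possible sets of probes, one for each sign. The union $\Lambda$ of these sets is determined by $\omega$ and has size at most $2mt_u$.

Consider the following protocol between Alice, who knows $(z,\omega)$, and Bob, who knows $(y,\omega)$. Alice runs the preprocessing and sends the contents of the cells in $\Lambda$. Bob then runs the $m$ insertions on his own. Next he runs the $R$ calls to \Sample. Whenever he needs a cell that he has not yet seen, he sends its address and Alice replies with its contents. They make exactly $T = \lceil 1000Rt_q \rceil$ such exchanges, using dummy addresses if needed. Finally Bob sends the decoded tuple, or $(0,\dots,0)$ if $T$ exchanges were not enough. The latter happens with probability at most $0.001$, so by Observation~\ref{obs:acc} the tuple he sends is $0.01$-accurate.

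Let $\tau$ consist of $\omega$ and all messages. For fixed $\omega$, the inputs that lead to given messages form a product set, so $z$ and $y$ are independent conditioned on $\tau$. Given $(z,\omega)$, all of $\tau$ is determined by Bob's messages. Therefore
\[
\MI(y;\tau) \leq \MI(y;\tau \mid z,\omega) \leq Tw + R\ell \leq 1002\, R t_q w \leq \delta m/2 \leq \delta \ln|\Yfix|.
\]
In the same way, $\MI(z;\tau)$ is at most the length of Alice's messages, which is at most $2mt_uw + Tw \leq \delta N$. This contradicts Lemma~\ref{lem:main}. Hence
\[
t_q > \frac{\delta N}{4000\, b^2 \ell^2 w} = \Omega\left(\frac{n}{t_u^2 w^6}\right).
\]

\section{Hardness of Sparse Fourier Sampling}
\label{sec:hard}
In this section we prove Lemma~\ref{lem:main}. All $o(1)$ terms tend to $0$ as $N \to \infty$, uniformly over $\ell \leq b \leq \sqrt{N}$. For $s \in V$, let $X_s$ be the permutation matrix with $X_se_i = e_{i+s}$, and define the unit vector
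\[
v(y,s) = HX_sy.
\]
Its entries are $v(y,s)_i = \chi_s(i)(Hy)_i$, and so
\begin{align}
\label{eq:p}
p_{z,y}(s) = \langle z, v(y,s) \rangle^2/N.
\end{align}

It is convenient to view $z$ as the signs of a Gaussian vector. Let $\xi$ be a standard Gaussian vector in $\R^N$, independent of everything else, and let $g_i = z_i|\xi_i|$. Then $g$ is also standard Gaussian. For a random tuple $s \in V^R$, define its \emph{score}
\[
\Phi(s) = \E\left[\frac{1}{R}\sum_{r=1}^R \cos\big(\theta \langle g, v(y,s_r)\rangle\big)\right], \qquad \theta = \sqrt{5}.
\]
By~\eqref{eq:p}, ideal samples avoid indices where $\langle z, v(y,s)\rangle$ is near $0$, and this makes their score quite negative. We will show that if $\tau$ reveals little, then $\langle g, v(y,s_r)\rangle$ contains too much Gaussian noise for such a score.

Let $\eta = 1/200$ and $\lambda = \eta/\sqrt{b}$. We call a tuple $s \in V^R$ \emph{balanced} if $|R^{-1}\sum_r \chi_a(s_r)| \leq \lambda$ for all non-zero $a \in V$. We need three lemmas.

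\begin{lemma}
\label{lem:ideal}
Let $z$ and $y \in \cY$ be uniform and independent, and let $s^\star$ be ideal. Then $\Phi(s^\star) \leq -0.179+o(1)$, and $s^\star$ is balanced with probability $1-o(1)$.
\end{lemma}

\begin{lemma}
\label{lem:spread}
Fix a balanced tuple $s$. Let $y \in \cY$ have a distribution whose divergence from uniform is $\alpha \ln|\cY|$, and let $r \in \{1,\dots,R\}$ be uniform and independent of $y$. Then every orthogonal projection $P$ of rank at most $\eta N$ satisfies
\[
\E \|P v(y,s_r)\|^2 \leq 4\eta + 8\sqrt{\alpha} + 10/\sqrt{\ln b}.
\]
\end{lemma}

\begin{lemma}
\label{lem:gauss}
Let $g \in \R^N$ have a distribution whose divergence from the standard Gaussian is $D$. Let $v$ be an independent random unit vector with finite support, such that $\E\|Pv\|^2 \leq \rho$ for every orthogonal projection $P$ of rank at most $\eta N$. Then
\[
\big|\E \cos(\theta\langle g,v\rangle)\big| \leq e^{-\theta^2/2} + \rho + \sqrt{2D/(\eta N)}.
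\]
\end{lemma}

We first show how they combine.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Assume that $\MI(z;\tau) \leq \delta N$ and $\MI(y;\tau) \leq \delta \ln|\cY|$. Let $s$ be the tuple determined by $\tau$, and couple it with an ideal $s^\star$ so that $\E\dist(s,s^\star) \leq 0.01$. Balanced tuples exist by Lemma~\ref{lem:ideal}. Let $s'$ be a balanced tuple closest to $s$, with ties broken by a fixed rule, so that $\tau$ also determines $s'$. Whenever $s^\star$ is balanced, the triangle inequality gives $\dist(s',s^\star) \leq 2\dist(s,s^\star)$. Thus $\E\dist(s',s^\star) \leq 0.02+o(1)$. Since the cosine takes values in $[-1,1]$,
\begin{align}
\label{eq:upper}
\Phi(s') \leq \Phi(s^\star) + 0.04 + o(1) \leq -0.139+o(1).
\end{align}

Now condition on $\tau$. Let $D_\tau$ and $\alpha_\tau\ln|\cY|$ be the divergences of the conditional distributions of $z$ and $y$ from uniform. Their expectations are $\MI(z;\tau)$ and $\MI(y;\tau)$, so $\E D_\tau \leq \delta N$ and $\E\alpha_\tau \leq \delta$. The magnitudes $|g_i|$ are independent of $(z,y,\tau)$. Hence, given $\tau$, the vector $g$ is independent of $y$ and has divergence $D_\tau$ from the standard Gaussian. Also, $s'$ is now a fixed balanced tuple. We may therefore apply Lemma~\ref{lem:gauss} to $v = v(y,s'_r)$ with $r$ uniform, taking $\rho$ from Lemma~\ref{lem:spread}. Averaging over $\tau$ and using Jensen's inequality and $b \geq \ell$, we get
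\[
|\Phi(s')| \leq e^{-5/2} + 4\eta + 8\sqrt{\delta} + \sqrt{2\delta/\eta} + o(1) \leq 0.083+0.02+0.008+0.02+o(1) = 0.131+o(1).
\]
For large $N$ this contradicts~\eqref{eq:upper}.
\end{proof}

\subsection{Understanding the Ideal Samples}
Here we prove Lemma~\ref{lem:ideal}. We write $\iu$ for the imaginary unit.

\paragraph{The Score.}
For real $t$, symmetry gives $\E[z_je^{\iu t g_j}] = \iu f(t)$ with $f(t) = \E\sin(t|g_j|)$. Integration by parts shows that $f'(t) = \sqrt{2/\pi} - tf(t)$, and $f(0)=0$. Hence
\[
f(t) = \sqrt{2/\pi}\, e^{-t^2/2}\psi(t), \qquad \textrm{where } \psi(t) = \int_0^t e^{u^2/2}\,du.
\]
Note that $t\psi(t) \geq t^2$ for all real $t$. Let $v$ be a fixed unit vector. We expand $\langle z,v\rangle^2 = 1+\sum_{j \neq k}v_jv_kz_jz_k$ and use the independence of the coordinates to get
\begin{align*}
\E\big[\langle z,v\rangle^2 e^{\iu\theta\langle g,v\rangle}\big]
&= e^{-\theta^2/2}\left(1 - \frac{2}{\pi}\sum_{j \neq k} v_j\psi(\theta v_j)\, v_k\psi(\theta v_k)\right) \\
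&\leq e^{-\theta^2/2}\left(1 - \frac{2\theta^2}{\pi}\sum_{j \neq k}v_j^2v_k^2\right)
= e^{-5/2}\left(1 - \frac{10}{\pi}\big(1-\|v\|_4^4\big)\right).
\end{align*}
The left hand side is real, so it equals $\E[\langle z,v\rangle^2\cos(\theta\langle g,v\rangle)]$. By~\eqref{eq:p}, $\Phi(s^\star)$ is the average of this quantity over $v = v(y,s)$ with $y \in \cY$ and $s \in V$ uniform.

We have $\|v(y,s)\|_4 = \|Hy\|_4$. Given the positions $k_j$, each entry of $Hy$ is a sum of $m$ independent uniform signs divided by $\sqrt{mN}$, so its fourth moment is at most $3/N^2$. For both choices of $\cY$ we thus have
\begin{align}
\label{eq:flat}
\E\|Hy\|_4^4 \leq 3/N.
\end{align}
It follows that $\Phi(s^\star) \leq e^{-5/2}(1-10/\pi)+o(1) \leq -0.179+o(1)$.

\paragraph{Balance.}
Let $h = Hy$. By~\eqref{eq:flat} and Markov's inequality, $\|h\|_4^4 \leq \ell/N$ with probability $1-o(1)$. Fix such a $y$ and a non-zero $a \in V$. The mean of $\chi_a$ under $p_{z,y}$ is
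\[
\beta_a = \sum_s \chi_a(s)(HD_zh)_s^2 = \langle D_zh, X_aD_zh\rangle = \sum_{\{i,i+a\}} 2h_ih_{i+a}z_iz_{i+a}.
\]
The last sum is over $N/2$ disjoint pairs, so the products $z_iz_{i+a}$ are independent uniform signs. The squares of their coefficients sum to at most $2\|h\|_4^4 \leq 2\ell/N$. By Hoeffding's inequality and $b \leq \sqrt{N}$, we have $|\beta_a| > \lambda/2$ with probability at most
\[
2\exp\big(-\lambda^2N/(16\ell)\big) \leq 2\exp\big(-\eta^2\sqrt{N}/(16\ell)\big) = o(1/N).
\]
Given $(z,y)$, Hoeffding's inequality also shows that $R^{-1}\sum_r\chi_a(s^\star_r)$ differs from $\beta_a$ by more than $\lambda/2$ with probability at most $2\exp(-R\lambda^2/8) = 2\exp(-\eta^2\ell^2/8) = o(1/N)$. A union bound over $a$ completes the proof.

\subsection{Shifted Sparse Vectors Avoid Every Small Subspace}
We next prove Lemma~\ref{lem:spread}. We use the Donsker-Varadhan inequality, which states that for distributions $\nu,\mu$ on a finite set and any real function $\varphi$,
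\begin{align}
\label{eq:dv}
\E_\nu\,\varphi \leq \KL(\nu\,\|\,\mu) + \ln \E_\mu\, e^{\varphi}.
\end{align}
Below, $\mu$ is the uniform distribution on $\cY$ and $\nu$ is the distribution of $y$. Note that $0 \leq \alpha \leq 1$. The quantity to be bounded equals $\E_\nu[y^TQy]$, where
\[
Q = \frac{1}{R}\sum_{r=1}^R X_{s_r}HPHX_{s_r}.
\]
This is an average of orthogonal projections, so its eigenvalues lie in $[0,1]$.

\paragraph{The Diagonal.}
Let $f(i) = (HPH)_{i,i} \in [0,1]$. The mean of $f$ over $V$ is $\bar{f} = \tr(P)/N \leq \eta$. We have $Q_{i,i} = R^{-1}\sum_r f(i+s_r)$. So the Fourier coefficient of $i \mapsto Q_{i,i}$ at $a$ is that of $f$ multiplied by $R^{-1}\sum_r\chi_a(s_r)$. As $s$ is balanced, Parseval's identity gives
\[
\sum_{i \in V} (Q_{i,i}-\bar{f})^2 \leq \lambda^2\sum_{i \in V}f(i)^2 \leq \lambda^2N = \eta^2m.
\]
By Cauchy-Schwarz, every set $V' \subseteq V$ of $m$ indices then satisfies
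\begin{align}
\label{eq:diag}
\sum_{i \in V'}Q_{i,i} \leq \eta m + \sqrt{m}\cdot\eta\sqrt{m} = 2\eta m.
\end{align}

\paragraph{Fixed Positions.}
Suppose $\cY = \Yfix$. Let $Q_0$ be the principal submatrix of $Q$ on $J \times \{0\}$, with eigenvalues $q_1,\dots,q_m \in [0,1]$. Then $y^TQy = \sigma^TQ_0\sigma/m$, and $\tr(Q_0) \leq 2\eta m$ by~\eqref{eq:diag}. Let $\zeta$ be a standard Gaussian vector in $\R^m$. Using $\cosh t \leq e^{t^2/2}$, we get
\[
\E_\mu\, e^{\sigma^TQ_0\sigma/4} = \E_\zeta \E_\mu\, e^{\zeta^TQ_0^{1/2}\sigma/\sqrt{2}} \leq \E_\zeta\, e^{\zeta^TQ_0\zeta/4} = \prod_{j=1}^m (1-q_j/2)^{-1/2} \leq e^{\tr(Q_0)/2} \leq e^{\eta m}.
\]
Now~\eqref{eq:dv} gives $\E_\nu[y^TQy] \leq 4\alpha\ln 2 + 4\eta$, which is within the claimed bound.

\paragraph{Free Positions.}
Suppose $\cY = \Yall$. By~\eqref{eq:diag}, the diagonal of $Q$ contributes at most $2\eta$ to $y^TQy$, for every $y$. We handle the other entries by decoupling. For $B \subseteq J$, let $y_B$ be the part of the sum~\eqref{eq:y} with $j \in B$. If $B$ is a uniformly random subset, then each ordered pair $j \neq j'$ has $j \in B$ and $j' \notin B$ with probability $1/4$. Hence for every $y$,
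\begin{align}
\label{eq:decouple}
y^TQy \leq 2\eta + 4\,\E_B\big[y_B^TQ\,y_{J \setminus B}\big].
\end{align}

Fix $B$ and let $u = Qy_{J\setminus B}$, so that $\|u\| \leq 1$. Call an index $i$ \emph{heavy} if $u_i^2 > 1/(m\sqrt{b})$. There are at most $m\sqrt{b}$ heavy indices. Let $h(y)$ be the number of $j \in B$ for which $(j,k_j)$ is heavy. In the inner product $y_B^Tu$, the heavy indices contribute at most $\sqrt{h(y)/m}$ by Cauchy-Schwarz. Each of the at most $m$ other non-zero terms is at most $b^{-1/4}/m$. Thus
\begin{align}
\label{eq:heavy}
y_B^TQ\,y_{J\setminus B} \leq \sqrt{h(y)/m} + b^{-1/4}.
\end{align}
Under $\mu$, and conditioned on $y_{J\setminus B}$, the set of heavy indices is fixed and the $k_j$ with $j \in B$ are independent and uniform. So $h(y)$ is a sum of independent indicators whose means add up to at most $m\sqrt{b}/b$. It follows that
\[
\E_\mu\big[(\sqrt{b})^{h(y)}\big] \leq \exp\big((\sqrt{b}-1)\,m/\sqrt{b}\big) \leq e^m.
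\]
Apply~\eqref{eq:dv} with $\varphi = h \cdot \ln\sqrt{b}$. Since $\KL(\nu\,\|\,\mu) = \alpha m\ln(2b) \leq 2\alpha m\ln b$, this gives $\E_\nu[h(y)/m] \leq 4\alpha+2/\ln b$, for every $B$. Combining~\eqref{eq:decouple} and~\eqref{eq:heavy} with Jensen's inequality and $\sqrt{b} \geq \ln b$, we conclude that
\[
\E_\nu[y^TQy] \leq 2\eta + 4\sqrt{4\alpha+2/\ln b} + 4b^{-1/4} \leq 2\eta + 8\sqrt{\alpha} + 10/\sqrt{\ln b}.
\]

\subsection{Extracting Gaussian Noise}
We finally prove Lemma~\ref{lem:gauss}. As in~\cite{CR}, the idea is to divide the divergence of $g$ among many nearly orthogonal directions.

Let $d = \lceil\eta N\rceil$ and let $v_1,\dots,v_d$ be independent copies of $v$, independent of $g$. Gram-Schmidt gives orthonormal vectors $u_1,\dots,u_d$ with
\[
v_j = a_j + c_ju_j, \qquad c_j = \sqrt{1-\|a_j\|^2},
\]
where $a_j$ is the projection of $v_j$ onto the span of $u_1,\dots,u_{j-1}$. If $c_j=0$, we choose the unit vector $u_j$ orthogonal to this span by a fixed rule. The span has dimension $j-1 \leq \eta N$ and is independent of $v_j$, so $\E\|a_j\|^2 \leq \rho$.

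Fix $v_1,\dots,v_d$ and let $G_j = \langle g,u_j\rangle$. Let $D_j$ be the divergence from the standard normal distribution of the distribution of $G_j$ given $G_1,\dots,G_{j-1}$. If $g$ were standard Gaussian, the $G_j$ would be independent standard normals. So data processing and the chain rule give $\sum_j\E_g D_j \leq D$. By Pinsker's inequality,
\[
\Big|\E_g\big[e^{\iu\theta c_jG_j} \mid G_1,\dots,G_{j-1}\big]\Big| \leq e^{-\theta^2c_j^2/2} + \sqrt{2D_j}.
\]
We have $\langle g,v_j\rangle = \langle g,a_j\rangle + c_jG_j$, and $\langle g,a_j\rangle$ is determined by $G_1,\dots,G_{j-1}$. Therefore
\[
\big|\E_g\, e^{\iu\theta\langle g,v_j\rangle}\big| \leq e^{-\theta^2c_j^2/2} + \E_g\sqrt{2D_j} \leq e^{-\theta^2/2} + \|a_j\|^2 + \E_g\sqrt{2D_j}.
\]
The last step uses that $e^{-\theta^2(1-t)/2} \leq (1-t)e^{-\theta^2/2}+t$ for $t \in [0,1]$, by convexity. By Jensen's inequality, the average over $j$ of the last term is at most $\sqrt{2D/d}$. Each $v_j$ is distributed as $v$, so averaging over $j$ and over $v_1,\dots,v_d$ gives
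\[
\big|\E\, e^{\iu\theta\langle g,v\rangle}\big| \leq e^{-\theta^2/2} + \rho + \sqrt{2D/(\eta N)}.
\]
Taking real parts proves the lemma.

\begin{thebibliography}{99}

\bibitem{AC}
S.~Aaronson and L.~Chen.
Complexity-theoretic foundations of quantum supremacy experiments.
In \emph{CCC}, 2017.

\bibitem{BL}
J.~Brody and K.~G. Larsen.
Adapt or die: Polynomial lower bounds for non-adaptive dynamic data structures.
\emph{Theory of Computing}, 11, 2015.

\bibitem{CR}
A.~Chakrabarti and O.~Regev.
An optimal lower bound on the communication complexity of Gap-Hamming-Distance.
\emph{SIAM Journal on Computing}, 41(5), 2012.

\bibitem{quartic}
S.~Chakrabarti, D.~Herman, J.~L. Kim, and G.~Ozgul.
The quartic gap between quantum and dequantized algorithms for linear algebra is tight.
arXiv:2610.42069, 2026.

\bibitem{Costa}
P.~C.~S. Costa, D.~An, Y.~R. Sanders, Y.~Su, R.~Babbush, and D.~W. Berry.
Optimal scaling quantum linear-systems solver via discrete adiabatic theorem.
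\emph{PRX Quantum}, 3:040303, 2022.

\bibitem{FKS}
M.~L. Fredman, J.~Koml\'os, and E.~Szemer\'edi.
Storing a sparse table with $O(1)$ worst case access time.
\emph{Journal of the ACM}, 31(3), 1984.

\bibitem{GSLW}
A.~Gily\'en, Y.~Su, G.~H. Low, and N.~Wiebe.
Quantum singular value transformation and beyond: Exponential improvements for quantum matrix arithmetics.
In \emph{STOC}, 2019.

\bibitem{GL}
A.~Gr\o nlund and K.~G. Larsen.
An exponential separation between quantum and quantum-inspired classical algorithms for linear systems.
arXiv:2411.02087, 2024.

\bibitem{HHL}
A.~W. Harrow, A.~Hassidim, and S.~Lloyd.
Quantum algorithm for linear systems of equations.
\emph{Physical Review Letters}, 103:150502, 2009.

\bibitem{KP}
I.~Kerenidis and A.~Prakash.
Quantum recommendation systems.
In \emph{ITCS}, 2017.

\bibitem{Ko}
Y.~K. Ko.
An $\Omega((\log n/\log\log n)^2)$ cell-probe lower bound for dynamic Boolean data structures.
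In \emph{FOCS}, 2026. arXiv:2603.25914.

\bibitem{Larsen}
K.~G. Larsen.
The cell probe complexity of dynamic range counting.
In \emph{STOC}, 2012.

\bibitem{MNSW}
P.~B. Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson.
On data structures and asymmetric communication complexity.
\emph{Journal of Computer and System Sciences}, 57(1), 1998.

\bibitem{Montanaro}
A.~Montanaro.
Quantum states cannot be transmitted efficiently classically.
\emph{Quantum}, 3:154, 2019. arXiv:1612.06546.

\bibitem{MSfun}
A.~Montanaro and C.~Shao.
Quantum and classical query complexities of functions of matrices.
In \emph{STOC}, 2024. arXiv:2311.06999.

\bibitem{MScomm}
A.~Montanaro and C.~Shao.
Quantum communication complexity of linear regression.
\emph{ACM Transactions on Computation Theory}, 16(1), 2024.

\bibitem{RR}
S.~Natarajan Ramamoorthy and A.~Rao.
Lower bounds on non-adaptive data structures maintaining sets of numbers, from sunflowers.
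In \emph{CCC}, 2018.

\bibitem{PTW}
R.~Panigrahy, K.~Talwar, and U.~Wieder.
Lower bounds on near neighbor search via metric expansion.
In \emph{FOCS}, 2010.

\bibitem{PT}
M.~P\u{a}tra\c{s}cu and M.~Thorup.
Don't rush into a union: Take time to find your roots.
In \emph{STOC}, 2011. arXiv:1102.1783.

\bibitem{SV}
P.~Sen and S.~Venkatesh.
Lower bounds in the quantum cell probe model.
In \emph{ICALP}, 2001.

\bibitem{Tang}
E.~Tang.
A quantum-inspired classical algorithm for recommendation systems.
In \emph{STOC}, 2019.

\bibitem{Yao}
A.~C.-C. Yao.
Should tables be sorted?
\emph{Journal of the ACM}, 28(3), 1981.

\bibitem{Zhao}
H.~Zhao, A.~Zlokapa, H.~Neven, R.~Babbush, J.~Preskill, J.~R. McClean, and H.-Y. Huang.
Exponential quantum advantage in processing massive classical data.
arXiv:2604.07639, 2026.

\end{thebibliography}

\end{document}
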